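\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\BO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\Shift}{\textsc{Shift}}

\title{A tight bound on the space complexity\\ of dense Directed Acyclic Graph computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that the largest pebbling number of a DAG with $n$ vertices, at most $\delta n$ edges, and maximum in-degree at most $d$ is
\[
n-\Theta\left(n\sqrt{\frac{\log(n/\delta)}{\delta}}\right),
\]
provided that $\log_2 n\le\delta\le 2^{-16}n$ and $\delta\le d\le n/2$. In this range the $\BO{m/\log m+d}$ bound of Bilardi and De Stefani for DAGs with $m$ edges gives no information. The lower bound holds for a random DAG. It shows that in-degree $\BO{\varepsilon^{-2}\log n}$ can force $(1-\varepsilon)n$ values to be in memory at once, however much recomputation is allowed. The upper bound comes from a schedule that moves a set of unpebbled vertices along a \emph{staircase} of missing edges. For the reversible game, with $n$ large and maximum in-degree $d=\sigma\log_2 n\le n^{1/3}$, $\sigma\ge2$, the same methods show that the worst case is $n-\Theta(n\log\sigma/\sigma)$.
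\end{abstract}

\section{Introduction}

The \emph{pebble game}~\cite{PH} measures the memory needed by a straight-line computation when values may be discarded and later recomputed. The computation is a Directed Acyclic Graph (DAG) $G$, and a pebble stands for a memory cell. The \emph{pebbling number} $S(G)$ is the least number of pebbles with which every vertex can be reached.

Hopcroft, Paul, and Valiant~\cite{HPV} proved that $S(G)=\BO{n/\log n}$ for DAGs with $n$ vertices and bounded in-degree, and Paul, Tarjan, and Celoni~\cite{PTC} gave a matching lower bound. For maximum in-degree $d$, Loui~\cite{Loui} obtained $\BO{dn/\log n}$. Bilardi and De Stefani~\cite{BD} strengthened this to $\BO{m/\log m+d}$, where $m$ is the number of edges. Apart from an additive term, it is thus the average in-degree $\delta=m/n$ that controls their bound. As they observe, all these results stop being informative when $\delta$ reaches about $\log n$, because $n$ pebbles always suffice. This leaves open how much memory can be saved on denser DAGs.

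This work determines the worst-case saving up to a constant factor. For $\log_2 n\le\delta\le2^{-16}n$, we prove that some DAG of maximum in-degree at most $\delta$ needs
\[
n-\BO{n\sqrt{\log(n/\delta)/\delta}}
\]
pebbles. We also prove that a saving of this order is possible on every DAG with at most $\delta n$ edges, even if some vertices have in-degree as large as $n/2$ (Theorem~\ref{thm:main}).

Two cases illustrate the result. First, for $n^{-1/3}\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ an absolute constant, $\Theta(\varepsilon^{-2}n\log n)$ edges are necessary and sufficient for a DAG of in-degree at most $n/2$ to need $(1-\varepsilon)n$ pebbles. So the bound of~\cite{BD} cannot be extended to guarantee even a one percent saving once $\delta/\log n$ exceeds a suitable constant. Second, when the in-degree is a small constant times $n$, the worst-case pebbling number is $n-\Theta(\sqrt n)$.

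The square root depends on the rules of the game. Let $n$ be large and let the maximum in-degree be $d=\sigma\log_2 n\le n^{1/3}$, with $\sigma\ge2$. The fraction of the $n$ pebbles that can always be saved is then $\Theta(1/\sqrt\sigma)$ in the standard game. We show that it is $\Theta(\log\sigma/\sigma)$ in the reversible game, and at least $1/2-o(1)$ in the black-white game.

\section{Preliminaries}

The vertices of a DAG $G=(V,E)$ are numbered $1,\dots,n$ in a topological order, which we picture from left to right. We write $(a,b]$ for $\{v\in V: a<v\le b\}$, and $A<C$ when every vertex of $A$ is smaller than every vertex of $C$. As in~\cite{BD}, $\mathcal G(n,m,d)$ is the family of DAGs with at most $n$ vertices, at most $m$ edges, and in-degrees at most $d$.

A \emph{move} either removes a pebble, or places a pebble on an unpebbled vertex whose predecessors are all pebbled. A \emph{full schedule} is a sequence of moves that starts with no pebbles and pebbles each vertex at some time. Its \emph{space} is the largest number of pebbles present at once, and $S(G)$ is the minimum space of a full schedule. In~\cite{BD} a pebble may also slide along an edge. A slide is a placement followed by a removal, so this changes $S(G)$ by at most one and does not affect Theorem~\ref{thm:main}.

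Since almost all vertices will carry pebbles, we count the others. A \emph{hole} is a vertex without a pebble. To \emph{clear} a set is to remove its pebbles. To \emph{fill} a set of holes is to pebble them in increasing order. Time $t$ refers to the configuration after $t$ moves, and $H_t(a,b]$ is the number of holes in $(a,b]$ at time $t$. A vertex is \emph{placed during} $[t,t']$ if one of the moves $t+1,\dots,t'$ puts a pebble on it. A vertex that is a hole throughout $[t,t']$ has no successor placed during $[t,t']$.

\section{DAG staircases}\label{sec:stair}

Holes are easy to move to the right: one clears a new set further right and then fills the old one. The following structure allows them to return to the left.

Let $A<C$. An \emph{$h$-staircase from $A$ to $C$} consists of subsets $B_1<\dots<B_q$ of $A$ and subsets $U_1<\dots<U_q$ of $C$ such that $|B_i|=h$ for all $i$, $\sum_i|U_i|\ge h$, and there is no edge from $B_i$ to $U_i$ for any $i$.

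\begin{lemma}\label{lem:stair}
Let $A<C$ be sets of $a$ vertices each, joined by at most $\rho a$ edges, where $1\le\rho\le a/36$. Then there is an $h$-staircase from $A$ to $C$ with $h=\lceil a/(24\sqrt\rho)\rceil$.
\end{lemma}
\begin{proof}
Let $k=\lceil5\sqrt\rho\rceil\le6\sqrt\rho$ and $g=\lfloor a/k\rfloor$, so that $g\ge k$ and $a\le2gk$. Choose groups $A_1<\dots<A_k$ in $A$ and $C_1<\dots<C_k$ in $C$, of $g$ vertices each. The pairs $(A_i,C_j)$ fall into $k$ classes according to $i-j \bmod k$. Some class spans at most $\rho a/k\le2\rho g$ edges, and at least $k/2$ of its pairs span at most $4\rho g/k$ edges each. Within a class, the integer $i-j$ takes at most two values. Hence $q\ge k/4$ of these pairs have the same value of $i-j$, and they are increasing in both coordinates.

For each of these $q$ pairs $(A_i,C_j)$, take as $U$-set the $\lceil2g/k\rceil\le3g/k$ vertices of $C_j$ with the fewest predecessors in $A_i$. Together they have at most $(3/k)(4\rho g/k)<g/2$ predecessors in $A_i$. As $g/2\ge a/(4k)\ge a/(24\sqrt\rho)$, at least $h$ other vertices of $A_i$ remain, and we take $h$ of them as $B$-set. The $U$-sets have total size at least $(k/4)(2g/k)=g/2$, hence at least $h$.
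\end{proof}

\begin{lemma}\label{lem:local}
Let $I\subseteq V$ contain sets $A<C$ with an $h$-staircase from $A$ to $C$. Let $M,M'\subseteq I$ be sets of size $h$ lying strictly between $A$ and $C$. In the sub-DAG induced by $I$, the set of holes can be changed from $M$ to $M'$ with at most $|I|$ placements and $|I|$ removals, keeping at least $h$ holes at all times.
\end{lemma}
\begin{proof}
Put $B_{q+1}=M'$. Clear $U_1\cup\dots\cup U_q$, fill $M$, and clear $B_1$. Then, for $i=1,\dots,q$, fill $U_i$, clear $B_{i+1}$, and fill $B_i$.

When a vertex of $M$ or of some $B_i$ is placed, it is the leftmost hole. When a vertex of $U_i$ is placed, the only holes to its left are those of $B_i$, which are not its predecessors. So all moves are legal. At every time, one of the sets $M$, $\bigcup_iU_i$, $B_1,\dots,B_{q+1}$ consists entirely of holes. No vertex is placed twice or cleared twice.
\end{proof}

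\section{From staircases to pebbling schedules}\label{sec:upper}

It is convenient to start from a nearly full configuration. Call a sequence of moves a \emph{tour} if it ends in the configuration in which it starts and if, for every vertex $w$, it has a configuration in which all predecessors of $w$ are pebbled.

\begin{lemma}\label{lem:tour}
If $G$ has a tour with $T$ moves and space $S$, then it has a full schedule with at most $n(T+2)$ moves and space at most $S+1$.
\end{lemma}
\begin{proof}
Let $P$ be the set of pebbled vertices at the start of the tour. For $w=1,\dots,n$, we pass from $P\cap(0,w-1]$ to $P\cap(0,w]$ as follows. Run the tour, omitting all moves on vertices $v\ge w$. This is legal, since $(0,w-1]$ is closed under taking predecessors. Place a pebble on $w$ the first time its predecessors are all pebbled. Remove it at the end of the run if $w\notin P$.
\end{proof}

We obtain a tour by running Lemma~\ref{lem:local} in many blocks of vertices. The block size is chosen by classifying edges according to their length, an idea used by Valiant~\cite{Val}. The blocks are operated in a nested way, as in~\cite{Loui,BD}.

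\begin{theorem}[Upper bound on space for dense DAGs]\label{thm:upper}
Let $G\in\mathcal G(n,\delta n,n/2)$, and let $j$ be an integer with $1\le j\le\delta$ and $2^{j+15}\delta\le n$. Then $G$ has a full schedule with $n^{\BO{2^j}}$ moves and space at most $n-2^{-15}n\sqrt{j/\delta}$.
\end{theorem}
\begin{proof}
By adding isolated vertices, assume that $G$ has exactly $n$ vertices.

\emph{Blocks.} Call a vertex \emph{light} if its in-degree is at most $32\delta$. At least $31n/32$ vertices are light. List $N\ge15n/16$ of them in increasing order, with $N$ a multiple of $2^{j+2}$. For $i\in\{0,\dots,j-1\}$, cut the list into $\ell=2^i$ consecutive \emph{blocks} of size $8a=N/\ell$. The \emph{middle} of a block is what remains after deleting its first $a$ and its last $a$ vertices. An edge \emph{crosses} a block if it goes from the first $a$ to the last $a$ vertices of the block.

The endpoints of a crossing edge are at a distance between $\frac34N/2^i$ and $N/2^i$ in the list. An edge is therefore crossing for at most one $i$. Fix an $i$ with at most $\delta n/j$ crossing edges, and put $\rho=144\delta/j$. Since $n\le\frac{128}{15}a\ell$, there are at most $\rho a\ell/16$ crossing edges. Hence at least $15\ell/16$ blocks are crossed by at most $\rho a$ edges. Call these blocks \emph{active}, and denote them by $I_1<\dots<I_p$.

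We have $a\ge N/2^{j+2}\ge7680\delta\ge36\rho$. By Lemma~\ref{lem:stair}, each active block has an $h$-staircase from its first $a$ to its last $a$ vertices, where $h=\lceil a/(24\sqrt\rho)\rceil\le a/2$.

A \emph{rest set} of an active block is an $h$-element subset of its middle. The block is \emph{at rest} if its holes form a rest set. For a vertex $w$, let $M_c(w)$ be a rest set of $I_c$ that contains no predecessor of $w$. If there is none, put $M_c(w)=\emptyset$. In that case $w$ has more than $11a/2$ predecessors in $I_c$. This never happens if $w$ is light. For any $w$, it happens for at most $n/(11a)\le\frac{128}{165}\ell$ values of $c$. Since $\frac{15}{16}-\frac{128}{165}>\frac17$,
\begin{equation}\label{eq:free}
|\{c: M_c(w)\ne\emptyset\}|\ge\ell/7\qquad\text{for every vertex }w.
\end{equation}

\emph{Moving the holes of a block.} Vertices outside the active blocks stay pebbled during the whole tour. The following procedure is called when $I_1,\dots,I_c$ are at rest and $M$ is either a rest set of $I_c$ or empty.

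\medskip\noindent$\Shift(c,M)$
\begin{itemize}
\item If $M\neq\emptyset$, take the moves of Lemma~\ref{lem:local} that change the holes of $I_c$ to $M$. Otherwise take the moves that fill the holes of $I_c$.
\item Execute these moves. Before each placement, say on $u$, call
\[
\Shift(c-1,M_{c-1}(u)),\ \Shift(c-2,M_{c-2}(u)),\ \dots,\ \Shift(1,M_1(u)).
\]
\end{itemize}

We claim that $\Shift(c,M)$ is legal, moves only on $I_1,\dots,I_c$, and ends with hole set $M$ in $I_c$ and with $I_1,\dots,I_{c-1}$ at rest. Moreover, it keeps at least $h$ holes in each of $I_1,\dots,I_{c-1}$, and also in $I_c$ if $M\ne\emptyset$. This follows by induction on $c$. Each placed vertex $u\in I_c$ is light, so the recursive calls have rest sets as arguments. They are made from right to left, so none disturbs a block set by an earlier one. After them, $u$ has no unpebbled predecessor outside $I_c$.

\emph{The tour.} Start with all active blocks at rest. For each vertex $w$ in turn, call $\Shift(c,M_c(w))$ for $c=p,\dots,1$. Now all predecessors of $w$ are pebbled. Then clear a rest set in each $I_c$ with $M_c(w)=\emptyset$. After the last $w$, restore the initial rest sets by $p$ more calls, again from right to left.

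By~\eqref{eq:free}, the number of holes is always at least
\[
\frac{h\ell}{7}\ge\frac{N}{16128}\sqrt{j/\delta}\ge2^{-15}n\sqrt{j/\delta}+1,
\]
where we used $N\ge15n/16$ and $n\sqrt{j/\delta}\ge2^{16}$. The maximum number $T_c$ of moves of $\Shift(c,\cdot)$ satisfies $T_c\le2n+n\sum_{c'<c}T_{c'}$, so that $\sum_{c\le p}T_c\le2(n+1)^p$. As $p\le2^{j-1}$, Lemma~\ref{lem:tour} gives both stated bounds.
\end{proof}

\section{General lower bound on pebbling number}\label{sec:lower}

We now show that no strategy can save more in the worst case, up to a constant factor. Fix an integer $k\ge1$; the goal is a DAG on which every full schedule reaches $\BO{n/k}$ holes. For $1\le s\le x\le n$, put
\[
W(x,s)=(x-s,x],\qquad Q(x,s)=(x-20s,x-s].
\]
We need three properties, relative to an integer $s_0\ge20k^2$. The last two are required for all integers $x,s$ with $s_0\le s\le x\le n$.

\begin{itemize}
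\item[(P1)] $(u,v)\in E$ whenever $0<v-u\le s_0$.
\item[(P2)] If $X\subseteq W(x,s)$ and $Y\subseteq Q(x,s)$ both have size at least $s/(200k)$, then some edge goes from $Y$ to $X$.
\item[(P3)] Let $U_1,\dots,U_{2k}$ be disjoint subsets of $W(x,s)$ of size $b=\lfloor s/(20k^2)\rfloor$, and let $f:Q(x,s)\to\{0,\dots,2k\}$ be non-decreasing. For $y\in Q(x,s)$, let $g(y)$ be the largest $g\le f(y)$ such that $y$ has no successor in $\bigcup_{f(y)-g<i\le f(y)}U_i$. Then $\sum_y g(y)<10s$.
\end{itemize}

Property (P2) is a form of local expansion~\cite{EGS,ABP}. Property (P3) rules out large staircases, including approximate ones whose sets $B_i$ overlap. We use a random DAG with about the same number of edges at each length scale, as in~\cite{EGS,ABH}.

\begin{lemma}\label{lem:random}
Let $\rho=2^{24}k^2\le n$ and $s_0=\lceil\rho\ln(en/\rho)\rceil$. Some DAG with $n$ vertices and maximum in-degree at most $7s_0$ satisfies \textup{(P1)--(P3)}.
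\end{lemma}
\begin{proof}
Note that $s_0\ge\rho$. Also $s_0\ge\ln(en)$, since $z\ln(en/z)$ increases on $[1,n]$. Include the edges required by (P1). For $v-u>s_0$, include $(u,v)$ independently with probability $\rho/(v-u)$. A vertex has at most $\rho\ln(en/\rho)\le s_0$ random predecessors in expectation. By the Chernoff bound, it has more than $6s_0$ of them with probability at most $2^{-6s_0}$.

Fix $x$ and $s$. Each pair in $Q(x,s)\times W(x,s)$ is an edge with probability at least $\rho/(20s)$. There are at most $2^{20s}$ choices of $(X,Y)$, so (P2) fails with probability at most
\[
2^{20s}\exp\left(-\Big(\frac{s}{200k}\Big)^2\frac{\rho}{20s}\right)\le2^{20s}e^{-20s}\le e^{-5s}.
\]

If (P3) fails, there are sets $U_i$, a function $f$, and integers $0\le g_y\le g(y)$ with $\sum_y g_y=10s$. Since $s/(40k^2)\le b\le s/(20k^2)$, the number of choices of the sets is at most
\[
(es/b)^{2kb}\le(40ek^2)^{s/(10k)}\le2^s.
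\]
Since $|Q(x,s)|\le19s$, there are at most $2^{19s+2k}\le2^{20s}$ choices of $f$ and at most $2^{29s}$ choices of $(g_y)$. Each combined choice specifies $10sb$ distinct pairs that must all be non-edges. Hence (P3) fails with probability at most
\[
2^{50s}e^{-b\rho/2}\le2^{50s}e^{-2^{24}s/80}\le e^{-5s}.
\]
The total failure probability is at most $n2^{-6s_0}+3ne^{-5s_0}<1$.
\end{proof}

Say that a vertex $y$ is
\begin{itemize}
\item \emph{exposed} at time $t$ if $H_t(y-r,y]\ge r/k$ for all $r=1,\dots,y$;
\item \emph{saturated} at time $t$ if $H_t(0,y]\le40y/k$.
\end{itemize}
An exposed vertex is a hole. Exposure is a one-sided version of the notion of good vertex used for depth-robust graphs~\cite{EGS,ABP}.

The next lemma is the core of the lower bound. As in~\cite{PTC}, its proof looks for a time interval in which many vertices are placed while many pebbles stay on the DAG. We take the largest window ending at $x$ for which such an interval exists. Maximality forces many exposed holes just to the left of the window. By induction these holes can only be pushed to the right, and so they trace out a staircase forbidden by (P3).

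\begin{lemma}[Exposed vertices]\label{lem:exposed}
Let $G$ satisfy \textup{(P1)--(P3)}, and consider any sequence of moves from any initial configuration. If $x$ is exposed at time $t_0$ and pebbled at time $t_1>t_0$, then $x$ is saturated at some time in $[t_0,t_1]$.
\end{lemma}
\begin{proof}
We use strong induction on $x$. We may assume that $t_1$ is the first time after $t_0$ at which $x$ is pebbled. By (P1), $(x-s_0,x]$ has no holes at time $t_1$, which settles the case $x\le s_0$. Let $x>s_0$ and suppose, for a contradiction, that
\begin{equation}\label{eq:unsat}
H_t(0,x]>40x/k\qquad\text{for all }t\in[t_0,t_1].
\end{equation}
All times below lie in $[t_0,t_1]$. For $1\le r\le x$, write $w_t(r)=H_t(x-r,x]$.

\medskip\noindent\emph{Step 1: the largest busy window.}
Call an integer $r\in[s_0,x]$ \emph{busy} if there is a time interval throughout which $w_t(r)\le5r/k$ and during which at least $r/(4k)$ distinct vertices of $W(x,r)$ are placed. If $r\in[s_0,x]$ is not busy and $\alpha\in\{1,4\}$, then
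\begin{equation}\label{eq:nodrop}
w_t(r)\ge\alpha r/k\quad\Longrightarrow\quad w_{t'}(r)>(\alpha-\tfrac14)r/k\ \text{ for all }t'\ge t.
\end{equation}
Indeed, suppose the conclusion fails at $t'$, and let $t''$ be the last time before $t'$ with $w_{t''}(r)\ge\alpha r/k$. Throughout $[t'',t']$ the window has at most $\alpha r/k+1\le5r/k$ holes. At least $r/(4k)$ of its holes at time $t''$ are pebbled at time $t'$. So $r$ would be busy.

Since $x$ is exposed at $t_0$, we have $w_{t_0}(r)\ge r/k$ for all $r$. Together with $w_{t_1}(s_0)=0$ and~\eqref{eq:nodrop}, this shows that $s_0$ is busy. Let $s$ be the largest busy integer, let $J$ be a time interval witnessing this, and put $Q=Q(x,s)$. By~\eqref{eq:nodrop},
\begin{equation}\label{eq:weak}
w_t(r)>\frac{3r}{4k}\qquad\text{for all $t$ and all }s<r\le x.
\end{equation}
As $s\ge20k$, we can split $J$ into $J'=[\tau_0,\tau]$ and $J''=[\tau,\tau_1]$ so that at least $s/(10k)$ distinct vertices of $W(x,s)$ are placed during each part.

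\medskip\noindent\emph{Step 2: larger windows gain holes.}
We show that
\begin{equation}\label{eq:strong}
w_t(r)\ge3r/k\qquad\text{for all $t\in J''$ and all }20s\le r\le x.
\end{equation}
Let $X$ be the set of vertices placed during $J'$. We claim that $|X\cap W(x,r)|\ge r/(200k)$ for $s\le r\le x$, and that $|X\cap W(x,r)|\ge r/(4k)$ if also $r\ge20s$. The proof is by induction on $r$. For $r<20s$, the choice of $J'$ suffices.

Let $r\ge20s$, and consider the values $r_i=2^is<r$, $i\ge0$. A vertex that is a hole throughout $J'$ has no successor in $X$. By (P2) and the claim for $r_i$, fewer than $r_i/(200k)$ such vertices lie in $Q(x,r_i)$. The sets $Q(x,r_i)$ cover $(x-r,x-s]$, and $\sum_ir_i<2r$. Every other hole of $(x-r,x-s]$ at time $\tau_0$ belongs to $X$. Using~\eqref{eq:weak} and $w_{\tau_0}(s)\le5s/k\le r/(4k)$, we get
\[
|X\cap W(x,r)|\ge w_{\tau_0}(r)-w_{\tau_0}(s)-\frac{r}{100k}\ge\Big(\frac34-\frac14-\frac1{100}\Big)\frac rk\ge\frac{r}{4k}.
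\]
This proves the claim. An integer $r\in[20s,x]$ is not busy, so the claim implies that $w_t(r)>5r/k$ for some $t\in J'$. Now~\eqref{eq:nodrop} with $\alpha=4$ gives~\eqref{eq:strong}.

\medskip\noindent\emph{Step 3: many holes of $Q$ are exposed.}
Let $t\in J''$, and let $D_t$ consist of the $\lceil40s/k\rceil$ rightmost holes of $(0,x]$. These exist by~\eqref{eq:unsat}. They lie in $(x-20s,x]$, by~\eqref{eq:strong} if $20s\le x$ and trivially otherwise.

Suppose that $y\in D_t$ is not exposed. Then, for some $r\le x$, the non-empty interval $(x-r,y]$ has fewer holes than its length divided by $k$. Also $H_t(y,x]<40s/k$. Hence $w_t(r)<(r+40s)/k$, and~\eqref{eq:strong} forces $r<20s$.

Take such an interval for the rightmost non-exposed $y\in D_t$, then one for the rightmost non-exposed vertex of $D_t$ not yet covered, and so on. These intervals are disjoint and lie in $(x-20s,x]$, so they contain at most $20s/k$ holes in total. Furthermore, at most $5s/k$ holes lie in $W(x,s)$. Therefore the set $B_t$ of exposed vertices of $D_t\cap Q$ satisfies
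\[
|B_t|\ge(40-20-5)s/k=15s/k.
\]
If $z\in Q$ is saturated at time $t$, then~\eqref{eq:unsat} gives $H_t(z,x]>40(x-z)/k\ge40s/k$. Thus
\begin{equation}\label{eq:right}
z\in Q\text{ is saturated at }t\in J''\quad\Longrightarrow\quad B_t\subseteq(z,x].
\end{equation}

\medskip\noindent\emph{Step 4: the exposed holes violate (P3).}
For $y\in Q$, let $\pi(y)$ be the first time in $J''$ at which some $z\in Q$ with $z\ge y$ is saturated, or $\infty$ if there is no such time. The function $\pi$ is non-decreasing. For $t\in J''$, let $F_t$ be the set of $y\in Q$ such that $\pi(y)>t$ and $y$ is a hole throughout $J''\cap[t,\pi(y))$.

We claim that $|F_t|\ge15s/k$. Let $z$ be the largest vertex of $Q$ that is saturated at some time in $[\tau,t]$, and let $t'$ be such a time. If there is no such vertex, put $t'=\tau$. By~\eqref{eq:right}, every $y\in B_{t'}$ has $\pi(y)>t$. Such a $y$ is exposed at time $t'$ and is never saturated in $J''\cap[t',\pi(y))$. Since $y<x$, the inductive hypothesis shows that $y$ is a hole throughout that period. So $B_{t'}\subseteq F_t$, which proves the claim.

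With $b$ as in (P3) we have $2kb\le s/(10k)$. Hence there are times $\tau=\theta_0<\theta_1<\dots<\theta_{2k}$ in $J''$ and disjoint sets $U_1,\dots,U_{2k}\subseteq W(x,s)$ of size $b$ such that the vertices of $U_i$ are placed during $[\theta_{i-1},\theta_i]$. Define the non-decreasing function
\[
f(y)=|\{i\ge1:\theta_i<\pi(y)\}|,
\]
and let $g$ be as in (P3). If $y\in F_{\theta_i}$, then $i\le f(y)$ and $y$ is a hole throughout $[\theta_i,\theta_{f(y)}]$, so $g(y)\ge f(y)-i$. Each $y$ thus belongs to at most $g(y)+1$ of the sets $F_{\theta_i}$. It follows that
\[
\sum_{y\in Q}g(y)\ge\sum_{i=0}^{2k}|F_{\theta_i}|-|Q|\ge30s-19s>10s,
\]
contradicting (P3).
\end{proof}

\begin{theorem}[Lower bound on space for dense DAGs]\label{thm:lower}
Let $k\ge1$ be an integer and let $\rho=2^{24}k^2\le n$. Some DAG $G$ with $n$ vertices and maximum in-degree at most $7\lceil\rho\ln(en/\rho)\rceil$ has $S(G)\ge(1-40/k)n$.
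\end{theorem}
\begin{proof}
Take the DAG of Lemma~\ref{lem:random}. In a full schedule, vertex $n$ is exposed at time $0$ and is pebbled later. By Lemma~\ref{lem:exposed}, at some time there are at most $40n/k$ holes.
\end{proof}

\begin{theorem}[Worst-case pebbling number of dense DAGs]\label{thm:main}
Let $\log_2n\le\delta\le2^{-16}n$ and $\delta\le d\le n/2$, and put $\lambda=\log_2(n/\delta)$. Then
\[
n-2^{22}\,n\sqrt{\lambda/\delta}\ \le\ \max_{G\in\mathcal G(n,\delta n,d)}S(G)\ \le\ n-2^{-18}\,n\sqrt{\lambda/\delta}.
\]
\end{theorem}
\begin{proof}
We have $16\le\lambda\le\delta$. For the upper bound, apply Theorem~\ref{thm:upper} with $j=\lfloor\lambda\rfloor-15\ge\lambda/17$.

For the lower bound, let $k=\lfloor2^{-15}\sqrt{\delta/\lambda}\rfloor$. If $k=0$, the left-hand side is negative. Otherwise $k\ge2^{-16}\sqrt{\delta/\lambda}$ and $\rho=2^{24}k^2\le\delta/(64\lambda)$. The DAG of Theorem~\ref{thm:lower} has in-degree at most
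\[
14\,\frac{\delta}{64\lambda}\,\ln\left(64e\lambda2^\lambda\right)\le14\,\frac{\delta}{64\lambda}\,2\lambda\le\delta,
\]
so it belongs to $\mathcal G(n,\delta n,d)$. Finally, $40/k\le2^{22}\sqrt{\lambda/\delta}$.
\end{proof}

\begin{corollary}
There is a constant $\varepsilon_0>0$ such that, for $n^{-1/3}\le\varepsilon\le\varepsilon_0$, the least number of edges of an $n$-vertex DAG with in-degrees at most $n/2$ and $S(G)\ge(1-\varepsilon)n$ is $\Theta(\varepsilon^{-2}n\log n)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta=c\,\varepsilon^{-2}\log_2n$, once for a small and once for a large constant $c$. If $\varepsilon_0$ is small enough, both values are in the required range and satisfy $\frac14\log_2n\le\lambda\le\log_2n$.
\end{proof}

\section{Comparison with previous results}

\paragraph{Upper bounds.}
The bounds of~\cite{HPV,Loui,BD} do not directly give any saving in the range of Theorem~\ref{thm:main}. Some saving can be extracted from the challenging vertices lemma of~\cite{BD}, which states that $S(G)\le S(G-W)+|W|+d$ for every $W\subseteq V$. Let $\delta=\sigma\log_2n\le\sqrt n$ with $\sigma\ge1$, and let $W$ omit a random set of $cn/\sigma$ vertices, for a small constant $c$. The $\BO{m/\log m+d}$ bound, applied to $G-W$, then gives $S(G)\le n-\Omega(n/\sigma)+\BO{d}$.

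Theorem~\ref{thm:main} raises the saving to $\Omega(n/\sqrt\sigma)$, removes the additive term, and shows that no further improvement in the order of the saving is possible. Our schedule may be exponentially long, as may that of~\cite{BD}. Taking $j=1$ in Theorem~\ref{thm:upper} gives a schedule of polynomial length that saves $\Omega(n/\sqrt\delta)$ pebbles.

Restrictions on both $d$ and $\delta$ are necessary, although we have not optimized the constants. A vertex with $n-1$ predecessors forces $n$ pebbles using only $n-1$ edges. For the second restriction, take sets $A<C$ of size $(n-1)/2$, with all edges from $A$ to $C$ and from $C$ to one more vertex. The in-degree is below $n/2$, yet $n-1$ pebbles are present the first time all of $C$ is pebbled.

\paragraph{Lower bounds.}
The DAGs of~\cite{PTC} need a $\Theta(1/\log n)$ fraction of their vertices to be pebbled. The space bounds for stacked expanders~\cite{RD} are measured against the width of one layer, rather than the number of vertices. Closest in spirit to Theorem~\ref{thm:lower} are the extremely depth-robust DAGs of Alwen, Blocki, and Pietrzak~\cite{ABP}, which refine the construction of~\cite{EGS}. For fixed $\varepsilon$ they have in-degree $\BO{\log n}$, and deleting any $r$ vertices leaves a path of length at least $(1-\varepsilon)n-r$. That statement concerns depth, and the space bound of~\cite{ABP} comes from attaching these DAGs to those of~\cite{PTC}. We know of no earlier lower bound of $(1-\varepsilon)n$ pebbles, for arbitrarily small fixed $\varepsilon$, at logarithmic in-degree.

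\section{Other pebble games}

\subsection{Reversible pebbling}

In the reversible game~\cite{Ben}, a pebble may be removed only when all predecessors of its vertex are pebbled. Let $R(G)$ be the minimum space of a full reversible schedule.

We use the game of Dymond and Tompa~\cite{DT}, played on a DAG with one sink. In the first round the sink is pebbled and \emph{challenged}. In each later round, Pebbler pebbles any new vertex, and Challenger may move the challenge to it. The game ends when all predecessors of the challenged vertex are pebbled. Chan~\cite{Chan} proved that the number of rounds under optimal play equals the space needed to reach, reversibly, the configuration with a single pebble on the sink. Reversible schedules can be undone. So $R(G)$ is at most the largest such number of rounds over the sub-DAGs formed by a vertex and its ancestors.

\begin{theorem}\label{thm:rev}
Let $n$ be sufficiently large, and let $d=\sigma\log_2n\le n^{1/3}$ with $\sigma\ge2$. The maximum of $R(G)$ over the DAGs with $n$ vertices and maximum in-degree at most $d$ is $n-\Theta(n\log\sigma/\sigma)$.
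\end{theorem}
\begin{proof}
\emph{Lower bound.} For reversible sequences of moves, Lemma~\ref{lem:exposed} needs only (P1), (P2), and $s_0\ge20k$. Steps 1--3 use nothing else, and Step 4 is replaced as follows. Let $z$ be the largest vertex of $Q$ that is saturated at some time in $J''$, and let $t$ be such a time; if there is none, put $t=\tau$. By~\eqref{eq:right}, no vertex of $B_t$ is saturated in $J''$. The inductive hypothesis applies to the sequence and to its reversal, so the vertices of $B_t$ are holes throughout $J''$. They have no successor among the at least $s/(10k)$ vertices of $W(x,s)$ placed during $J''$. This contradicts (P2).

Now take the random DAG of Lemma~\ref{lem:random}, but with $\rho=Kk\ln(2k)$ and $s_0=\lceil\rho\ln(en)\rceil$, for a large constant $K$. For given $x$ and $s$, put $u=\lceil s/(200k)\rceil$. Then (P2) fails with probability at most
\[
\binom{20s}{u}^2e^{-u^2\rho/(20s)}\le\left((4000ek)^2e^{-\rho/(4000k)}\right)^u\le e^{-u}\le(en)^{-3}.
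\]
So some DAG of in-degree at most $7s_0$ satisfies (P1) and (P2), and it has $R(G)\ge(1-40/k)n$. The largest $k$ with $7s_0\le d$ is $\Theta(\sigma/\log\sigma)$. If there is no such $k$, then $\sigma=\BO1$ and the lower bound is trivial.

\emph{Upper bound.} Let $j=\lfloor\frac14\log_2n\rfloor$ and $\rho=144d/j=\Theta(\sigma)$. Let $N$ be the largest multiple of $2^{j+2}$ not exceeding $n$. As in Theorem~\ref{thm:upper}, cut the first $N$ vertices into $\ell\le n^{1/4}$ blocks of size $8a$, at least $15\ell/16$ of which are crossed by at most $\rho a$ edges. The last $n-N$ vertices form one more block.

Let $h=\lfloor a\ln\rho/(16\rho)\rfloor$, and consider a block of size $8a$ crossed by at most $\rho a$ edges. We use the standard averaging argument of~\cite{KST}. At least $a/2$ of its first $a$ vertices have at most $2\rho$ successors among its last $a$. Each of them has no successor in a random $h$-subset of the last $a$ vertices with probability at least $(1-4\rho/a)^h\ge\rho^{-1/2}$. Since $a/(2\sqrt\rho)\ge h$, the block contains sets $B<U$ of size $h$ with no edge between them. In the other blocks put $B=U=\emptyset$.

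Pebbler skips every vertex that is already pebbled or is not an ancestor of the challenged vertex, so the challenge only moves left. When the challenge is first in a block $I$, Pebbler proceeds as follows.
\begin{enumerate}
\item Pebble $I\setminus(B\cup U)$.
\item Pebble predecessors of the challenged vertex until the challenge moves or the game ends.
\item If the challenge has moved but is still in $I$, it is in $B$ or in $U$. Pebble the rest of that set, and then repeat item 2 once.
\end{enumerate}
After the set in item 3 has been pebbled, the challenged vertex has no unpebbled predecessor in $I$. Hence the challenge leaves $I$, or the game ends, within $|I|-|B|+2d$ rounds. The total is at most
\[
n-\tfrac{15}{16}h\ell+2d(\ell+1)+1=n-\Omega(n\log\sigma/\sigma),
\]
because $d\ell\le n^{7/12}$ and $n/\sigma\ge n^{2/3}$.
\end{proof}

\subsection{Black-white pebbling}

The black-white game~\cite{CS} adds white pebbles, which may be placed at any time and removed when all predecessors are pebbled. Theorem~\ref{thm:lower} has no analogue here. This follows from a device known from the pebbling of trees~\cite{MadH}: half of the predecessors of a vertex receive white pebbles.

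\begin{lemma}
Every DAG with $n$ vertices and maximum in-degree $d$ has a black-white schedule that starts and ends with no pebbles, pebbles every vertex, and uses at most $(n+d+1)/2$ pebbles.
\end{lemma}
\begin{proof}
We show by induction on $x$ that a lone black pebble on $x$ can be reached by moves on $(0,x]$ with at most $F(x)=(x+d+1)/2$ pebbles. Reversing time and exchanging colors then removes a lone white pebble from $x$ within the same bound.

Let $p_1>p_2>\cdots$ be the predecessors of $x$, so that $p_i\le x-i$. Put black pebbles on $p_1,p_3,\dots$ in this order. The stage for $p_{2i-1}$ uses at most $F(x-2i+1)+i-1\le F(x)$ pebbles. Put white pebbles on $p_2,p_4,\dots$ and a black pebble on $x$, for a total of at most $\min\{d,x-1\}+1\le F(x)$. Remove the black pebbles from the predecessors, and then the white ones from left to right. The stage for $p_{2i}$ uses at most $F(x-2i)+i=F(x)$ pebbles. The lemma follows by treating the vertices one at a time.
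\end{proof}

\section{Conclusion}

We determined, up to a constant factor, how many of the $n$ pebbles can always be saved on DAGs of average in-degree at most $\delta$, when $\log_2n\le\delta\le2^{-16}n$ and no in-degree exceeds $n/2$. The answer is $\Theta(n\sqrt{\log(n/\delta)/\delta})$. In this range the worst case is attained by DAGs whose in-degrees are all at most $\delta$, so an unbalanced in-degree distribution changes the worst-case saving by at most a constant factor. We leave open the leading constant, and the largest saving that can be guaranteed by schedules of polynomial length.

\end{document}
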